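\documentclass[journal,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\eps}{\epsilon}
\newcommand{\Jopt}{J_{\mathrm{opt}}}
\newcommand{\Jrob}{J_{\mathrm{rob}}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Two-Sided Error Bounds for Abstraction-Refinement Based Optimal Control of Controllable Piecewise Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
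\maketitle

\begin{abstract}
This paper studies when, and how fast, abstraction-refinement approaches the optimal cost of a discrete-time piecewise linear system with polyhedral constraints. Leong and Prabhakar showed convergence, without a rate, for finite-word regular objectives that admit a robust optimal control. Suppose instead that the system is controllable along every mode sequence of some fixed length, and that the initial state avoids finitely many hyperplanes. For small grid size $\eps$, the optimal abstract cost is shown to lie between the values of two open-loop problems, whose constraints are tightened and whose costs are padded by $c\eps$ and $C\eps$. The constants do not depend on the objective, the cost or the horizon. The bounds cover total cost on finite words and mean cost on infinite words, and they give a necessary and sufficient condition for convergence. For $\omega$-regular objectives, the limit is the infimal cost of a robust lasso.

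Two further results remove the robustness assumption for typical constraint thresholds. For finite words, convergence holds without controllability for all but countably many shifts of the thresholds. The rate is then linear if the cost is Lipschitz and the optimum is approached within a bounded horizon. For infinite words and Lipschitz costs, the rate is linear for almost every shift in two classes: controllable linear systems with monotone objectives, and fully actuated systems with full-dimensional regions and an interior initial state. Examples show that in general convergence can be arbitrarily slow.
\end{abstract}

\begin{IEEEkeywords}
Optimal control, Hybrid systems, Abstraction-refinement, Convergence rates, $\omega$-regular objectives.
\end{IEEEkeywords}

\section{Introduction}

Formal synthesis produces a controller together with a guarantee that the closed loop meets a specification. For a plant with continuous states, a common method replaces the plant by a finite abstraction, solves a game on the abstraction, and transfers the winning strategy back. If the abstract transitions carry upper bounds on the cost, then the value of the game is a certified upper bound on the optimal cost. A finer grid improves this bound but is expensive, so one would like to know how much a refinement gains.

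Leong and Prabhakar \cite{LP} developed this method for discrete-time piecewise linear systems and regular properties of finite traces. Their main theorem \cite[Theorem 6]{LP} states that the abstract costs $J_\eps$ converge to the optimal cost $\Jopt$ as the grid size $\eps$ is repeatedly halved. It assumes that some optimal control is robust, meaning that its trajectory stays in the interiors of the regions it visits.

This theorem leaves three questions. The first concerns the hypothesis, because optimal trajectories tend to touch boundaries. In the two-tank example of \cite{LP}, the cost is the sum of the non-negative inputs and the zero input does not reach the goal. Any robust control there is improved by slightly lowering a positive input, so no optimal control is robust. The second question is the rate of convergence. The third is convergence for $\omega$-regular properties, which \cite{LP} raises as future work.

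This paper addresses all three by comparing the abstract game with an open-loop problem. Let $\Phi(\rho)$ be the best cost of a trajectory that satisfies the property with clearance $\rho$, when each step is charged the largest cost within distance $\rho$. For controllable systems, initial states outside finitely many hyperplanes, and small $\eps$, we prove
\[
\Phi^-(c\eps)\le J_\eps\le\Phi(C\eps).
\]
Here $\Phi^-$ differs from $\Phi$ only in how a fixed number of initial steps are charged. The two agree for mean costs and for costs that depend only on the input.

\subsection{Related work and contributions}

The most general convergence theorem that we know for finite behaviors of non-stochastic plants is due to Reissig and Rungger \cite{RR}. They treat nonlinear minimax problems with upper semicontinuous data and do not assume that an optimal control exists. Their theorem gives no rate and requires the controller to stop. Also, a discontinuous piecewise linear map or a closed target must be modified to fit their hypotheses, which can change the value. Gracia and Lahijanian \cite{GL} prove asymptotic optimality for stochastic systems over finite horizons. Linear error bounds are known for interpolation-based dynamic programming on a fixed horizon, see for instance \cite{AM,FN}.

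Two-sided comparisons have been obtained in other forms. Girard \cite{Gir} bounds entry times by those for contracted and expanded specifications, given an approximately bisimilar abstraction. Liu \cite{Liu17} places an abstraction between two disturbed versions of the plant, and later studies completeness through robustness and controllability \cite{Liu21}. Those two works concern realizability rather than cost. For mean costs, Rungger, Reissig and Zamani \cite{RRZ} and Leong and Prabhakar \cite{LP19} derive upper bounds from finite games. To our knowledge, the limit of these bounds has not been identified.

The main contribution is Theorem \ref{thm:main}, the two-sided bound above. It holds uniformly in the horizon and needs no stability assumption. It identifies the limit of $J_\eps$ and reduces the rate to a question about single trajectories. Its new ingredient is the lower bound: every winning abstract strategy contains a true trajectory whose clearance is proportional to $\eps$ at all times.

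Theorem \ref{thm:finite} treats finite words. For polytopic input sets and arbitrary piecewise linear dynamics, it weakens the hypothesis of \cite{LP}, adds a rate, and shows that convergence needs no such hypothesis outside countably many shifts of the thresholds. For controllable systems and costs such as $\|u\|_1$, it characterizes when the rate is linear. Theorem \ref{thm:infinite} gives convergence conditions for infinite words, as asked for in \cite{LP}, again for controllable systems.

Several tools are borrowed. The abstraction and its soundness come from \cite{LP}. The upper bound tracks a nominal trajectory inside tightened constraints, as in robust predictive control \cite{CRZ,MSR} and robust temporal logic planning \cite{FGKP}. Mixing with a Slater point and closing a recurrent trajectory by controllability are standard arguments. The stepwise avoidance of thin slabs in the lower bound is in the spirit of Schmidt's games \cite{Sch}.

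\subsection{Paper Outline}

Sections \ref{sec:not}--\ref{sec:abs} fix notation and recall the abstraction. Section \ref{sec:pwl} states and proves the main theorem. Sections \ref{sec:finite} and \ref{sec:infinite} treat finite and infinite properties. Section \ref{sec:ex} contains examples, and Section \ref{sec:con} concludes. Two lemmas are proved in the appendices.

\section{Notations}\label{sec:not}

The symbol $\|\cdot\|$ denotes the maximum norm of a vector and the induced norm of a matrix. The closed ball of radius $\rho$ about $x$ is $\B_\rho(x)$. The coordinates of $x$ are $x^1,\dots,x^n$. A \emph{grid box} of size $\eps$ is a set $\prod_l[k_l\eps,(k_l+1)\eps)$ with $k_l\in\Z$, and a \emph{grid cube} is the closure of a grid box. The infimum of the empty set is $\infty$. We write $a\asymp b$ if $a=O(b)$ and $b=O(a)$.

\section{Weighted Transition Systems}\label{sec:wts}

\begin{definition}
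A weighted transition system $\T$ consists of a set of states with an initial state $s_0$, a set of inputs, a set of transitions $(s,u,s')$, a label for each state, and a weight $\W(s,u,s')\ge0$ for each transition. Every state is required to have a successor under every input.
\end{definition}

\paragraph{Paths and traces}
A \emph{path} $\zeta=s_0u_0s_1u_1\ldots$ is a finite or infinite sequence of consecutive transitions. Its \emph{length} is the number of transitions, and its \emph{trace} is the word formed by the labels of its states.

\paragraph{Properties}
A \emph{finite property} is a set of finite words with at least two letters. An \emph{infinite property} is a set of infinite words. It is \emph{$\omega$-regular} if a nondeterministic B\"uchi automaton accepts it. A \emph{property} $\Pi$ is of one of these two kinds, and is not assumed to be regular unless this is stated.

\paragraph{Strategies}
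A \emph{strategy} $\sigma$ is a partial map from finite paths to inputs. A \emph{play} of $\sigma$ is a path whose inputs are chosen by $\sigma$, and which either is infinite or ends where $\sigma$ is undefined. The strategy is \emph{winning} if the trace of every play is in $\Pi$.

\paragraph{Cost of strategies}
A path of finite length $T$ and an infinite path have, respectively, the costs
\[
\W(\zeta)=\sum_{t<T}\W(s_t,u_t,s_{t+1}),\qquad
\W(\zeta)=\limsup_{T\to\infty}\frac1T\sum_{t<T}\W(s_t,u_t,s_{t+1}).
\]
The cost of a strategy is the supremum of the costs of its plays. The \emph{optimal cost} is the infimum over winning strategies.

\section{Abstraction/Refinement}\label{sec:abs}

Take a finite partition of the states of $\T$ into \emph{cells} with constant labels, and a finite family of non-empty sets of inputs. The \emph{abstraction} has the cells as states and these sets as inputs, and it starts at the cell of $s_0$. It has a transition $(S,V,S')$ if $\T$ has a transition in $S\times V\times S'$. The weight of $(S,V,S')$ is the supremum of the weights of all such transitions. Refinement replaces the cells and the input sets by smaller ones.

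The following is the soundness argument of \cite{LP}, in the form needed here.

\begin{prop}\label{prop:sound}
Let $\sigma$ be a winning strategy of the abstraction. Build a path of $\T$ by applying, at each time $t$, an arbitrary input from $V_t=\sigma(S_0V_0\ldots S_t)$, where $S_t$ is the cell of the current state. Stop if $V_t$ is undefined. Then $S_0V_0S_1\ldots$ is a play of $\sigma$, the trace of the path is in $\Pi$, and the cost of the path is at most that of $\sigma$.
\end{prop}

\begin{IEEEproof}
Each step of the path witnesses the abstract transition $(S_t,V_t,S_{t+1})$, which has the same labels and at least the same weight. Both path costs are monotone in the weights.
\end{IEEEproof}

\section{Optimal Control of Piecewise Linear Systems}\label{sec:pwl}

\subsection{Problem Formulation}

A piecewise linear system $\D$ has a bounded state space $\X\subseteq\R^n$, partitioned into finitely many regions $P_i$, $i\in I$. Each region is defined by finitely many strict or non-strict affine inequalities, so it is convex. Let $H$ be the finite set of pairs $(h,\theta)$, with $\|h\|_1=1$, describing the hyperplanes $h\cdot x=\theta$ of these inequalities. The input set $\U\subseteq\R^p$ is a compact convex polytope with non-empty interior. Each region carries a label, a map
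\[
f_i(x,u)=A_ix+B_iu+a_i,
\]
and a uniformly continuous stage cost $g_i:\R^n\times\R^p\to[0,\infty)$. Define
\[
\Lambda=\max\Big\{1,\ \max_i(\|A_i\|+\|B_i\|)\Big\},\qquad
\omega_g(\rho)=\max_i\sup_{\|x-y\|\le\rho,\ \|u-v\|\le\rho}|g_i(x,u)-g_i(y,v)|.
\]
Then $\omega_g(K\rho)\le\lceil K\rceil\omega_g(\rho)$, and $\omega_g(\rho)=O(\rho)$ for Lipschitz costs. The setting of \cite{LP} has $a_i=0$ and $g_i(x,u)=\mathcal J(f_i(x,u),u)$, where $\mathcal J$ is continuous on a compact set and therefore has a uniformly continuous extension.

Fix $x_0\in\X$. The transition system of $\D$ moves from $x\in P_i$ under $u\in\U$ to $f_i(x,u)$, with weight $g_i(x,u)$. If $f_i(x,u)\notin\X$, it moves instead to an absorbing \emph{sink} whose label occurs in no word of $\Pi$. A \emph{run} is a path $x_0u_0x_1\ldots$ that avoids the sink. Its \emph{itinerary} is the word $i_0i_1\ldots$ with $x_t\in P_{i_t}$. A run or an itinerary is \emph{winning} if its trace is in $\Pi$.

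\begin{problem}
Given $\D$, $x_0$ and $\Pi$, approximate $\Jopt=\inf\{\W(\zeta)\mid\zeta\text{ is a winning run}\}$.
\end{problem}

\subsection{Solution}

Let $\T_\eps$ be the abstraction whose cells are the sink and the non-empty intersections of regions with grid boxes of size $\eps$. Its inputs are the grid cubes of size $\eps$ contained in $\U$. Let $J_\eps$ be its optimal cost. Proposition \ref{prop:sound} gives
\begin{equation}\label{eq:sound}
\Jopt\le J_\eps .
\end{equation}
The algorithm of \cite{LP} computes the abstract costs for regular $\Pi$ along the sequence $\eps_0/2^i$. For $\omega$-regular $\Pi$ one solves a mean-payoff parity game \cite{CHJ,LP19}. Below, $\eps$ may tend to zero along any sequence.

\begin{remark}
The grid in \cite{LP} also includes input cubes clipped by the boundary of $\U$, when there are any. Adding them can only lower $J_\eps$, and it preserves \eqref{eq:sound}. All upper bounds below, and all sufficient conditions for $J_\eps\to\Jopt$, therefore hold for that variant too. The lower bounds use whole cubes.
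\end{remark}

\subsection{Analysis of the Refinement}

\begin{definition}
A run is \emph{$\rho$-robust} if $\B_\rho(x_t)\subseteq P_{i_t}$ for all its states and $\B_\rho(u_t)\subseteq\U$ for all its inputs. It is \emph{robust} if this holds for some $\rho>0$. The infimum of the costs of robust winning runs is $\Jrob$.
\end{definition}

Define the padded stage costs
\[
\overline g_i^{\,\rho}(x,u)=\max_{y\in\B_\rho(x),\,v\in\B_\rho(u)}g_i(y,v),\qquad
\underline g_i^{\,\rho}(x,u)=\max_{v\in\B_\rho(u)}g_i(x,v).
\]
Let $\Phi(\rho)$ be the infimum, over $\rho$-robust winning runs, of the cost computed with $\overline g^{\,\rho}$ in place of $g$. Each robust run is $\rho$-robust for all small $\rho$, and padding adds at most $\omega_g(\rho)$ per step. Hence
\begin{equation}\label{eq:limit}
\Phi(\rho)\downarrow\Jrob\quad\text{as }\rho\downarrow0 .
\end{equation}

For a word $w=w_0\ldots w_{k-1}$ over $I$, let $F_w(x;v_0,\dots,v_{k-1})$ be the state obtained from $x$ by applying $f_{w_0}(\cdot,v_0),\dots,f_{w_{k-1}}(\cdot,v_{k-1})$ in this order, regardless of the regions visited. This map is affine. The coefficient of $x$ is $A_w=A_{w_{k-1}}\cdots A_{w_0}$, and the coefficient of the inputs is
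\[
R_w=\big[A_{w_{k-1}}\cdots A_{w_1}B_{w_0},\ \dots,\ A_{w_{k-1}}B_{w_{k-2}},\ B_{w_{k-1}}\big].
\]

\begin{definition}
The system is \emph{controllable} if there is $N\ge1$ such that $R_w$ has rank $n$ for every $w\in I^N$. In that case, $x_0$ is \emph{nondegenerate} if, for every $(h,\theta)\in H$ and every word $w$ with $0\le|w|<N$, the function $h\cdot F_w(x_0;\cdot)-\theta$ is not identically zero.
\end{definition}

For a single pair $(A,B)$, this is the usual controllability. In general it holds with $N=n$ for all matrices outside a proper algebraic set. Indeed, for each $w\in I^n$ some maximal minor of $R_w$ is a non-zero polynomial, as one sees by giving every mode the same controllable pair.

The degenerate states lie in finitely many hyperplanes. To see this, suppose that $h\cdot F_w(x_0;\cdot)\equiv\theta$. Then $h^\top R_w=0$. If also $h^\top A_w=0$, then $h^\top R_{w'}=0$ for any $w'\in I^N$ ending in $w$, contrary to controllability. So $x_0$ satisfies one of finitely many non-trivial affine equations.

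For a controllable system, define $\Phi^-(\rho)$ like $\Phi(\rho)$, but with $\underline g^{\,\rho}$ charged at the times $t<N$. Then
\begin{equation}\label{eq:minus}
\Jrob\le\Phi^-(\rho)\le\Phi(\rho)\le\Phi^-(\rho)+N\omega_g(\rho).
\end{equation}
Moreover, $\Phi^-=\Phi$ if $\Pi$ is an infinite property or if each $g_i$ depends only on $u$.

\begin{thm}\label{thm:main}
Let $\D$ be controllable. There are constants $c,C>0$, depending only on $N$, $H$ and the matrices $A_i,B_i$, with the following property. For every nondegenerate $x_0$ there is $\eps_*>0$ such that, for all properties $\Pi$, all stage costs and all $0<\eps\le\eps_*$,
\begin{equation}\label{eq:main}
\Phi^-(c\eps)\le J_\eps\le\Phi(C\eps).
\end{equation}
In particular $J_\eps\to\Jrob$, so $J_\eps\to\Jopt$ if and only if $\Jrob=\Jopt$. The upper bound in \eqref{eq:main} holds for all $x_0$ and all $\eps>0$.
\end{thm}

The proof takes two lemmas. The first says that the abstraction can follow a given run with an error of order $\eps$. Its proof is in Appendix \ref{app:track}.

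\begin{lemma}\label{lem:track}
Let $\zeta$ be a run. Assume that $\D$ is controllable, or that $\zeta$ has finite length $T\ge1$. There is a constant $C$, depending only on the matrices and on $N$ or $T$ respectively, for which the following holds. Suppose that along $\zeta$ we have $\B_{C\eps}(u_t)\subseteq\U$, $\B_{C\eps}(x_t)\subseteq\X$, and $f_i=f_{i_t}$ for every region $P_i$ meeting $\B_{C\eps}(x_t)$. Then $\T_\eps$ has a strategy whose plays all have the length of $\zeta$, avoid the sink, and satisfy
\[
S_t\subseteq\B_{C\eps}(x_t),\qquad V_t\subseteq\B_{C\eps}(u_t).
\]
\end{lemma}

The second lemma extracts a robust run from an abstract strategy. The only freedom is the choice of an input inside the prescribed cube. The current input may have no immediate effect on the distance to a hyperplane, and the strategy may undo the effect of an earlier one. We therefore protect each future value $h\cdot x_\tau$ at the last time an input can influence it. Since the future modes are unknown, this is done for all short mode sequences at once.

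\begin{lemma}\label{lem:avoid}
Let $\D$ be controllable and $x_0$ nondegenerate. There are $c>0$ and $\eps_*>0$, with the dependence stated in Theorem \ref{thm:main}, such that the following holds for $\eps\le\eps_*$. For every winning strategy $\sigma$ of $\T_\eps$, there are a $c\eps$-robust winning run and a play $S_0V_0S_1\ldots$ of $\sigma$, of the same length, with
\begin{equation}\label{eq:weights}
\W(S_t,V_t,S_{t+1})\ge
\begin{cases}
\underline g_{i_t}^{\,c\eps}(x_t,u_t),&t<N,\\[2pt]
\overline g_{i_t}^{\,c\eps}(x_t,u_t),&t\ge N.
\end{cases}
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $\mathcal F$ consist of the normals occurring in $H$ and the $n$ coordinate vectors. Let $M=|H|$, and let $\Theta$ be the union of $\eps\Z$ and the thresholds occurring in $H$.

Call a pair $(h,w)$, with $h\in\mathcal F$ and $1\le|w|\le N$, \emph{decisive} if $h\cdot F_w$ depends on $v_0$ and on no later input. For such a pair,
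\[
h\cdot F_w(x;v_0,\dots)=\alpha_{h,w}(x)+b_{h,w}\cdot v_0,\qquad b_{h,w}\ne0 .
\]
Decisive pairs exist because some $B_i$ is non-zero. Let $K$ be their number, let $\beta=\min\|b_{h,w}\|$, and put
\[
c_0=\frac1{8K\big((M+2)/\beta+1\big)}\le\frac18,\qquad c=\frac{c_0}{\Lambda}.
\]

\emph{Choice of one input.} Let $x$ be a state, $V$ a grid cube, and $V'$ the concentric cube of side $\eps/2$. We claim that some $u\in V'$ satisfies
\begin{equation}\label{eq:avoid}
\dist\big(\alpha_{h,w}(x)+b_{h,w}\cdot u,\ \Theta\big)>c_0\eps\quad\text{for all decisive }(h,w).
\end{equation}
Fix a decisive pair, write $b=b_{h,w}$, and choose $l$ with $|b^l|=\|b\|$. On a segment crossing $V'$ parallel to the $l$-th axis, the function in \eqref{eq:avoid} sweeps an interval of length $\|b\|\eps/2$. At most $M+2+\|b\|/2$ points of $\Theta$ are within $c_0\eps$ of this interval. The fraction of the segment on which the inequality fails is therefore at most
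\[
\frac{2c_0\eps\,(M+2+\|b\|/2)}{\|b\|\eps/2}\le4c_0\Big(\frac{M+2}{\beta}+1\Big)=\frac1{2K}.
\]
By Fubini's theorem, the $K$ pairs together exclude at most half the volume of $V'$. This proves the claim.

\emph{The run.} Apply Proposition \ref{prop:sound}, choosing each $u_t\in V_t'$ to satisfy \eqref{eq:avoid} with $x=x_t$. This gives a winning run and a play of $\sigma$ with $x_t\in S_t$.

Fix a state $x_\tau$ of the run and $h\in\mathcal F$. With the itinerary held fixed, $h\cdot x_\tau$ is an affine function of $u_0,\dots,u_{\tau-1}$. Suppose that some $u_t$ with $t\ge\tau-N$ has a non-zero coefficient, and take the largest such $t$. Then $(h,i_t\ldots i_{\tau-1})$ is decisive, and the choice of $u_t$ gives
\begin{equation}\label{eq:clear}
\dist(h\cdot x_\tau,\Theta)>c_0\eps .
\end{equation}
If $\tau\ge N$, such a $t$ exists by controllability. If no such $t$ exists, then $\tau<N$ and $h\cdot x_\tau$ is the value of a constant function $h\cdot F_w(x_0;\cdot)$ with $|w|<N$. Let $\eps_*$ be the minimum of $|h\cdot F_w(x_0;\cdot)-\theta|$ over all $(h,\theta)\in H$ and all words with $|w|<N$ for which this function is constant. Nondegeneracy gives $\eps_*>0$.

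For $\eps\le\eps_*$ we now have $|h\cdot x_\tau-\theta|>c_0\eps$ for all $\tau$ and all $(h,\theta)\in H$. Since $\|h\|_1=1$, the ball $\B_{c_0\eps}(x_\tau)$ meets none of these hyperplanes, so it lies in $P_{i_\tau}$. Also $\B_{c_0\eps}(u_t)\subseteq V_t\subseteq\U$. Thus the run is $c\eps$-robust.

\emph{The weights.} For $\tau\ge N$, applying \eqref{eq:clear} to the coordinate vectors shows that $\B_{c_0\eps}(x_\tau)$ lies in one grid box, hence in $S_\tau$. Let $t\ge N$, $y\in\B_{c\eps}(x_t)$ and $v\in\B_{c\eps}(u_t)$. Then $\|f_{i_t}(y,v)-x_{t+1}\|\le\Lambda c\eps=c_0\eps$. So $(y,v,f_{i_t}(y,v))$ belongs to $S_t\times V_t\times S_{t+1}$, which proves \eqref{eq:weights} for $t\ge N$.

Finally let $t<N$ and $v\in\B_{c\eps}(u_t)$. The point $f_{i_t}(x_t,v)$ is within $c_0\eps$ of $x_{t+1}$, so it is in the same region. It differs from $x_{t+1}$ only in coordinates for which the row of $B_{i_t}$ is non-zero. For these coordinates, \eqref{eq:clear} holds with $\tau=t+1$. Hence the point is in the same grid box as well, and so in $S_{t+1}$. This proves \eqref{eq:weights} for $t<N$.
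\end{IEEEproof}

\noindent\textbf{Proof of Theorem \ref{thm:main}.}
Take $C$ from the controllable case of Lemma \ref{lem:track}. A $C\eps$-robust winning run satisfies the hypotheses of that lemma. Every play of the resulting strategy has $S_t\subseteq P_{i_t}$, so the strategy is winning. The weight at time $t$ is at most $\overline g_{i_t}^{\,C\eps}(x_t,u_t)$. Taking the infimum over runs gives $J_\eps\le\Phi(C\eps)$.

By Lemma \ref{lem:avoid}, every winning strategy has a play of cost at least $\Phi^-(c\eps)$. This gives the lower bound. The limit follows from \eqref{eq:limit} and \eqref{eq:minus}. \hfill$\blacksquare$

\medskip
Call the cost \emph{sharp} if there is $\kappa>0$ such that $\underline g_i^{\,\rho}(x,u)\ge g_i(x,u)+\kappa\rho$ whenever $x\in P_i$ and $\B_\rho(u)\subseteq\U$. The cost $\|u\|_1$, used in both computations of \cite{LP}, is sharp. For sharp costs, under the hypotheses of Theorem \ref{thm:main}, the lower bound implies
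\begin{equation}\label{eq:sharp}
J_\eps\ge\Jopt+\kappa c\eps .
\end{equation}
In that setting the rate is never better than linear.

\section{Finite Properties}\label{sec:finite}

Call a finite itinerary $w$ \emph{feasible} if some run has it, and \emph{strictly feasible} if some robust run has it. Let $J(w)$ be the infimum of the costs of all runs with itinerary $w$, robust or not. We replace the hypothesis of \cite{LP} by the following condition:
\begin{equation}\tag{S}
J(w)=\Jopt\ \text{ for some strictly feasible winning itinerary }w .
\end{equation}
A robust optimal control in the sense of \cite{LP} implies (S). Its states are interior to their regions, and they remain so when the inputs are moved slightly into the interior of $\U$. Condition (S), however, allows optimal runs to touch boundaries or not to exist.

To describe typical systems, we shift the thresholds.

\begin{definition}\label{def:shift}
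A \emph{shift family} $(\D_s)$ is given by predicates $h_j\cdot x\le\theta_j+s$, $1\le j\le m$, and input polytopes
\[
\U_s=\{u\mid\gamma_l\cdot u\le\eta_l+s\text{ for all }l\},
\]
where $\|h_j\|_1=\|\gamma_l\|_1=1$. The first $m_0$ predicates define a bounded set $\X_s$. The indices $i\in I$ are the subsets of $\{1,\dots,m\}$ containing $\{1,\dots,m_0\}$. The region $P_i(s)$, possibly empty, is the set on which exactly the predicates in $i$ hold. The initial state and the map, cost and label of each index do not depend on $s$. The parameter ranges over an open interval on which $x_0\in\X_s$ and $\U_s$ has non-empty interior.
\end{definition}

After its regions are subdivided, any piecewise linear system on a compact convex polytope can be described by predicates in this way, with $s=0$.

\begin{thm}\label{thm:finite}
Consider finite properties. Controllability is assumed only in part (c).
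\begin{enumerate}
\item[(a)] Every system satisfies $\limsup_{\eps\to0}J_\eps\le\Jrob$. If (S) holds, then $J_\eps-\Jopt=O(\omega_g(\eps))$.
\item[(b)] Every shift family has a countable set $E$ of parameters such that, for $s\notin E$, we have $J_\eps\to\Jopt$ for all finite properties and all stage costs. If in addition $\Jopt$ is finite and equals the infimum over winning runs of some bounded length, then $J_\eps-\Jopt=O(\omega_g(\eps))$. If the maps, the constraints and $x_0$ are rational, then $E\subseteq\mathbb Q$.
\item[(c)] Let $\D$ be controllable, $x_0$ nondegenerate, the cost Lipschitz and sharp, and $\Jopt<\infty$. If (S) holds, then $J_\eps-\Jopt\asymp\eps$. Otherwise $(J_\eps-\Jopt)/\eps\to\infty$.
\end{enumerate}
\end{thm}

For finite $\Jopt$, the length condition in (b) holds if an optimal run exists, and also if the stage costs have a positive lower bound.

The first step of the proof shows that one robust run, however expensive, makes the best cost of its itinerary available to the abstraction.

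\begin{lemma}\label{lem:slater}
If $w$ is a strictly feasible winning itinerary, then $J_\eps\le J(w)+O(\omega_g(\eps))$.
\end{lemma}

\begin{IEEEproof}
Let $\zeta^1$ be an $r$-robust run with itinerary $w$ and length $T$. Let $d$ bound the diameters of $\X$ and $\U$. Take $C$ from the finite-length case of Lemma \ref{lem:track}, and assume $\mu=C\eps/r\le1$.

For any run $\zeta$ with itinerary $w$, form $(1-\mu)\zeta+\mu\zeta^1$. The dynamics along $w$ are affine, and the regions and $\U$ are convex. So this is a run with itinerary $w$, and it is $\mu r$-robust, that is, $C\eps$-robust. Its states and inputs are within $\mu d$ of those of $\zeta$. Lemma \ref{lem:track} gives a winning strategy of cost at most
\[
\W(\zeta)+T\,\omega_g\big((1+d/r)C\eps\big).
\]
Take the infimum over $\zeta$.
\end{IEEEproof}

The next lemma shows that strict feasibility is the rule.

\begin{lemma}\label{lem:generic}
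In a shift family, each finite itinerary $w$ is feasible but not strictly feasible for at most one value of $s$. For rational data, this value is rational.
\end{lemma}

\begin{IEEEproof}
Along $w$, each state is an affine function of the input sequence $\mathbf u$. The pairs $(s,\mathbf u)$ that realize $w$ form a set $Q_w$ defined by finitely many inequalities. These have the form $\ell(\mathbf u)\le s$ for true predicates and input constraints, and $\ell(\mathbf u)>s$ for false predicates, with $\ell$ affine. Let $s_w$ be the infimum of $s$ over $Q_w$, where $s$ ranges over all of $\R$.

Suppose that $(s,\mathbf u)\in Q_w$ and $s>s_w$. Choose $(s',\mathbf u')\in Q_w$ with $s'<s$, and put $\mathbf u_\mu=(1-\mu)\mathbf u+\mu\mathbf u'$. For $0<\mu\le1$, each inequality of the first form gives $\ell(\mathbf u_\mu)\le(1-\mu)s+\mu s'<s$. Those of the second form remain true at $(s,\mathbf u_\mu)$ for small $\mu$. All inequalities are then strict, so $w$ is strictly feasible for $s$.

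The only possible exception is therefore $s_w$. If $Q_w$ is non-empty, its closure is obtained by making all inequalities non-strict. So a finite $s_w$ is the value of a linear program, and it is rational for rational data.
\end{IEEEproof}

\noindent\textbf{Proof of Theorem \ref{thm:finite}.}
Part (a) follows from Lemma \ref{lem:slater} and \eqref{eq:sound}, because a robust winning run with itinerary $w$ costs at least $J(w)$.

For (b), let $E$ collect the exceptional values in Lemma \ref{lem:generic} over the countably many finite itineraries. This set depends on neither the property nor the costs. For $s\notin E$, Lemma \ref{lem:slater} applies to every feasible winning $w$. Hence $\limsup J_\eps\le\inf_wJ(w)=\Jopt$, and \eqref{eq:sound} gives convergence. Under the length condition, the infimum can be taken over finitely many itineraries, so (S) holds.

For (c), if (S) holds, combine (a) with \eqref{eq:sharp}. Conversely, suppose that $J_\eps\le\Jopt+K\eps$ along a sequence $\eps\to0$. By Theorem \ref{thm:main} and sharpness, for each small $\eps$ in the sequence there is a robust winning run $\zeta_\eps$, of some length $T_\eps$, with
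\[
\W(\zeta_\eps)+\kappa c\eps T_\eps\le\Jopt+(K+1)\eps .
\]
Since $\W(\zeta_\eps)\ge\Jopt$, we get $T_\eps\le(K+1)/(\kappa c)$ and $\W(\zeta_\eps)\to\Jopt$. Some itinerary occurs infinitely often among these runs, and it satisfies (S). \hfill$\blacksquare$

\section{Infinite Properties}\label{sec:infinite}

For infinite runs, robustness demands a uniform clearance. For $\omega$-regular properties, much less suffices.

\begin{definition}
A \emph{lasso} is a run whose states and inputs are eventually periodic. An infinite run of a controllable system is \emph{recurrently robust} if two conditions hold. First, each $x_t$ is interior to $P_{i_t}$ and each $u_t$ is interior to $\U$. Second, for some $\rho>0$, the inclusions $\B_\rho(x_t)\subseteq P_{i_t}$ and $\B_\rho(u_t)\subseteq\U$ hold throughout infinitely many windows of $N$ consecutive times.
\end{definition}

Robustness assumptions on the runs can be dropped altogether for typical members of the following two families.
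\begin{itemize}
\item[(L)] \emph{Linear systems with monotone properties.} $(\D_s)$ is a shift family in which all regions have the same controllable dynamics and the same stage cost. The label of a region is its set of true predicates, and $\Pi$ is closed under enlarging letters. This includes every linear temporal logic formula without negation.
\item[(F)] \emph{Fully actuated systems.} The regions are fixed, and only the input set $\U_s$ of Definition \ref{def:shift} varies. Every $B_i$ has rank $n$, every region has non-empty interior, and $x_0$ is interior to its region. The property is arbitrary.
\end{itemize}

\begin{thm}\label{thm:infinite}
Let $\Pi$ be an infinite property.
\begin{enumerate}
\item[(a)] Let $\D$ be controllable and $\Pi$ be $\omega$-regular. Then $\Jrob$ equals the infimal cost of robust winning lassos, and also the infimal cost of recurrently robust winning runs. Thus $J_\eps\to\Jopt$ if such runs approach the optimal cost. For nondegenerate $x_0$, this condition is also necessary.
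\item[(b)] Fix $\Pi$ and the stage costs in a family of type (L) or (F). Then $J_\eps\to\Jopt$ for all but countably many $s$. If the cost is Lipschitz, then $J_\eps-\Jopt=O(\eps)$ for Lebesgue almost every $s$ with $\Jopt<\infty$.
\end{enumerate}
\end{thm}

Part (a) rests on the following closing lemma, proved in Appendix \ref{app:close}.

\begin{lemma}\label{lem:close}
Let $\D$ be controllable, $\Pi$ be $\omega$-regular, and $\zeta$ be a recurrently robust winning run. For every $\delta>0$ there is a robust winning lasso of cost at most $\W(\zeta)+\delta$.
\end{lemma}

For part (b), we show that a shift of order $\eps$ compensates for the abstraction. Write $J_\eps(s)$ and $\Jopt(s)$ for the costs of $\D_s$.

\begin{lemma}\label{lem:shift}
In a family of type (L) or (F), $\Jopt(s)$ is non-increasing. There is a constant $K$ such that, for each $s$ and all small $\eps$,
\[
J_\eps(s)\le\Jopt(s-K\eps)+\omega_g(K\eps).
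\]
\end{lemma}

\begin{IEEEproof}
In both cases a winning run remains a winning run, with the same cost, when $s$ increases. This gives monotonicity. Let $C$ be the constant from the controllable case of Lemma \ref{lem:track}. It does not depend on $s$, and in case (F) one can take $N=1$.

In case (L), put $K=C$ and take a winning run for the parameter $s-C\eps$. Any predicate true at $x_t$ for this parameter holds on all of $\B_{C\eps}(x_t)$ for the parameter $s$. In particular this ball lies in $\X_s$. Likewise $\B_{C\eps}(u_t)\subseteq\U_s$. The dynamics do not depend on the region, so Lemma \ref{lem:track} applies in $\D_s$. The trace of each play contains the original trace letter by letter, so it is in $\Pi$. Each weight exceeds the original stage cost by at most $\omega_g(C\eps)$.

In case (F), choose $r>0$ and points $y_i$ with $\B_r(y_i)\subseteq P_i$ and $\B_r(x_0)\subseteq P_{i_0}$. Choose right inverses $B_i^+$, and assume $\mu=C\eps/r\le1$. Given a winning run, define
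\[
e_0=0,\qquad e_t=\mu(y_{i_t}-x_t)\ \ (t\ge1),\qquad k_t=B_{i_t}^+(e_{t+1}-A_{i_t}e_t).
\]
The sequence $(x_t+e_t,u_t+k_t)$ obeys the same maps $f_{i_t}$, and $\B_{C\eps}(x_t+e_t)\subseteq P_{i_t}$ by convexity. Since $\X$ is bounded, $\|e_t\|,\|k_t\|\le K_1\eps$ for a constant $K_1$ independent of the run. Put $K=K_1+C$. If the original inputs lie in $\U_{s-K\eps}$, the new sequence is a $C\eps$-robust winning run of $\D_s$. Its padded cost exceeds the original cost by at most $\omega_g(K\eps)$. The upper bound in \eqref{eq:main} completes the proof.
\end{IEEEproof}

\noindent\textbf{Proof of Theorem \ref{thm:infinite}.}
Robust lassos are robust runs, and robust infinite runs are recurrently robust. By Lemma \ref{lem:close}, the three infima agree. The rest of (a) follows from Theorem \ref{thm:main}, \eqref{eq:sound} and \eqref{eq:limit}.

For (b), Lemma \ref{lem:shift} and \eqref{eq:sound} give
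\[
\Jopt(s)\le J_\eps(s)\le\Jopt(s-K\eps)+\omega_g(K\eps).
\]
A monotone function with values in $[0,\infty]$ is continuous outside a countable set, which gives convergence. By Lebesgue's theorem, it has a finite derivative at almost every point of the interval on which it is finite. At such a point, and for a Lipschitz cost, the right side is $\Jopt(s)+O(\eps)$. \hfill$\blacksquare$

\section{Examples}\label{sec:ex}

\subsection{Reachability with Unbounded Horizon}

In the first three examples, $\X=[-2,2]^n$, $\U=[-1,1]$ and the stage cost is $|u|$. The regions are a target and its complement in $\X$, and the run must end in the target. The padded cost of a run of length $T$ is $\sum_t|u_t|+\rho T$, and $\Phi^-=\Phi$. Each system is linear and controllable, with a nondegenerate initial state.

\begin{example}[Logarithmic factor]
Let $x_{t+1}=2x_t+u_t$ and $x_0=0$, with target $\{x\ge1\}$. A winning run of length $T$ has $\sum|u_t|\ge2^{1-T}$. For $T\ge2$, the input $u_0=3\cdot2^{-T}$ followed by zeros gives a $\frac15$-robust winning run. Thus $\Jopt=0$ and $\Phi(\rho)\asymp\min_T(2^{-T}+\rho T)$. Theorem \ref{thm:main} yields $J_\eps\asymp\eps\log(1/\eps)$.
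\end{example}

\begin{example}[Fractional powers]
For $n\ge2$, let $x^l_{t+1}=x^l_t+x^{l+1}_t$ for $l<n$, and $x^n_{t+1}=x^n_t+u_t$. Take $x_0=0$ and the target $\{x^1\ge1\}$. Since
\[
x^l_T=\sum_{t<T}\binom{T-1-t}{n-l}u_t,
\]
a winning run has $\sum|u_t|\ge T^{1-n}$. For large $T$, choose $u_0$, followed by zeros, so that $1$ is the midpoint of $x^1_{T-1}$ and $x^1_T$. Then $u_0\asymp T^{1-n}$, the first coordinate is non-decreasing, and the other coordinates are $O(1/T)$. The clearance is of order $1/T$, which exceeds $\rho$ when $T\asymp\rho^{-1/n}$ and $\rho$ is small. Thus $\Jopt=0$ and $\Phi(\rho)\asymp\min_T(T^{1-n}+\rho T)$. Hence $J_\eps\asymp\eps^{1-1/n}$.
\end{example}

\begin{example}[Arbitrarily slow convergence]
Let $x_{t+1}=Ax_t+(u_t,0)$, where $A$ rotates the plane by $\alpha\in(0,\pi)$. Take $x_0=(1,0)$ and the target $\{x^1\le-1\}$. If $\alpha/\pi$ is irrational, the free orbit never touches the target but comes arbitrarily close to it. A small last input then enters its interior. So $\Jrob=\Jopt=0$ and $J_\eps\to0$.

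Let $\alpha_0=2\pi j/q$ with $j\in\Z$ and $q\ge3$ odd, and put $d_q=1-\cos(\pi/q)$. A winning run of length $T$ satisfies
\[
\textstyle\sum|u_t|\ge1+\cos(T\alpha)\ge d_q-T|\alpha-\alpha_0|.
\]
In Proposition \ref{prop:sound}, always choose an endpoint of $V_t$ of largest absolute value. Then also $\sum|u_t|\ge\eps T$. Adding the two bounds shows that $J_\eps\ge d_q/2$ whenever $|\alpha-\alpha_0|<\eps$.

Now let $\psi(\eps)\to0$ be any function. For each $k$ and $q$, choose $i\ge k$ with $\psi(2^{-i})\le d_q/2$. Let $G_k$ be the union, over $j$ and odd $q\ge3$, of the intervals $|\alpha-2\pi j/q|<2^{-i}$. Each $G_k$ is open and dense. By Baire's theorem, some $\alpha\in(0,\pi)$ with $\alpha/\pi$ irrational lies in all of them. For this system $J_\eps\to\Jopt$, but $J_\eps-\Jopt\ge\psi(\eps)$ for infinitely many $\eps=2^{-i}$.
\end{example}

\subsection{Mean Cost}

\begin{example}[Inverse logarithmic rate]
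Let $f_1=2x+u$ on $P_1=[0,1)$ and $f_2=u$ on $P_2=[1,3]$. Take $\U=[0,1]$, $x_0=3/2$ and stage cost $|x|$, and let $\Pi$ contain all infinite words over the two labels. The zero input gives $\Jopt=0$.

A $\rho$-robust run has $x_t\ge\rho$, so it spends at most $\log_2(1/\rho)+1$ consecutive steps in $P_1$. Hence $\Phi(\rho)\ge1/(\log_2(1/\rho)+2)$. Conversely, use the constant input $a=3/(2(2^k-1))$, where $k$ is the largest integer with $a\ge\rho$. The run cycles through the states $(2^j-1)a$, $1\le j\le k$, whose sum is at most $3$. It is $\rho$-robust for small $\rho$, so $\Phi(\rho)\le3/k+\rho$. Theorem \ref{thm:main} gives $J_\eps\asymp1/\log(1/\eps)$.

This system belongs to a family of type (F). The linear rate in Theorem \ref{thm:infinite}(b) therefore cannot be claimed for every $s$.
\end{example}

\begin{example}[Persistent failure]\label{ex:fail}
Let $\X=[-2,2]^2$, $\U=[-1,1]$, $(y_0,z_0)=(1,0)$ and $|\theta|<1/4$. Let
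\[
f_1(y,z,u)=\Big(\frac{y+z}2,\ u\Big)\ \text{ on }\{y\le\theta\},\qquad
f_2(y,z,u)=(u,\ y)\ \text{ on }\{y>\theta\}.
\]
The matrix $R_w$ has rank two for $w=11,21,22,112,212$. Every word of length three ends in one of these, so the system is controllable with $N=3$. Within two steps, the input-independent values of $y$ are $1$ and $1/2$, and those of $z$ are $0$, $1$ and $1/2$. So the initial state is nondegenerate.

Require the itinerary $2121\ldots$. The input $u_t=\theta$ achieves it, so $\Jopt<\infty$. Every winning run has $u_{2k}\le\theta$ and $y_{2k+2}=(y_{2k}+u_{2k})/2$, and hence
\[
0<y_{2k+2}-\theta\le\tfrac12(y_{2k}-\theta).
\]
No winning run is robust, so $J_\eps=\infty$ for all small $\eps$ by Theorem \ref{thm:main}. The argument survives small changes of all thresholds. Thus Theorem \ref{thm:infinite}(b) does not extend to all controllable shift families.
\end{example}

\begin{example}[Lack of controllability]
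Let $x_{t+1}=2x_t$ on $\X=[-1,1]$ with $x_0=0$, and require only that the run stay in $\X$ forever. The constant run with a constant interior input is robust. In the abstraction, the cell of $0$ contains positive states, whose orbits leave $\X$. So $J_\eps=\infty$ for all $\eps$, and controllability cannot simply be omitted from Theorem \ref{thm:main}.
\end{example}

\section{Conclusion}\label{sec:con}

For a controllable piecewise linear system with a nondegenerate initial state, the cost of a fine grid abstraction lies between the values of two open-loop problems with clearance proportional to the grid size. This gives a necessary and sufficient condition for convergence, on finite and on infinite words, and it allows rates to be computed from single trajectories. For finite words, convergence holds for all but countably many shifts of the thresholds, even without controllability.

Two questions remain open here. Example \ref{ex:fail} uses a special relation among the matrix entries, and we do not know whether mean costs converge for generic matrices outside the classes (L) and (F). Also, Lemma \ref{lem:avoid} uses the fact that each input coefficient is either zero or bounded away from zero, so a nonlinear version would need another argument.

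\appendices

\section{Proof for Lemma \ref{lem:track}}\label{app:track}

Suppose first that $\D$ is controllable. For $w\in I^N$, fix a right inverse $R_w^+$ of $R_w$. For $e\in\R^n$, define the \emph{correction} $(\bar k_0,\dots,\bar k_{N-1})=-R_w^+A_we$, and let
\[
\bar e_0=e,\qquad\bar e_{j+1}=A_{w_j}\bar e_j+B_{w_j}\bar k_j .
\]
These vectors are linear in $e$, and there are finitely many words. So for some constant $\Gamma\ge1$,
\begin{equation}\label{eq:deadbeat}
\bar e_N=0,\qquad\|\bar e_j\|\le\Gamma\|e\|,\qquad\|\bar k_j\|\le\Gamma\|e\|.
\end{equation}
Put $C_0=2N\Lambda^N$ and $C=(\Gamma+1)C_0+1$.

Choose a point $z(S)$ in each cell other than the sink, and write $e_t=z(S_t)-x_t$. If $\zeta$ is finite, extend its itinerary arbitrarily to an infinite word. At each time $t$ divisible by $N$, the strategy computes the correction for the error $e_t$ and the word $i_t\ldots i_{t+N-1}$, and calls it $k_t,\dots,k_{t+N-1}$. At every time it plays a grid cube $V_t$ containing $u_t+k_t$. It stops when $\zeta$ does.

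We show by induction that these moves are legal, that the sink is avoided, and that
\begin{equation}\label{eq:induct}
\|e_t\|\le(\Gamma+1)C_0\eps\ \text{ for all }t,\qquad
\|e_t\|\le C_0\eps\ \text{ if }N\text{ divides }t .
\end{equation}
Initially $\|e_0\|\le\eps$. Assume the claims up to time $t$, and suppose that $\zeta$ continues. Cells and cubes have diameter at most $\eps$, and $\|k_t\|\le\Gamma C_0\eps$. Hence $S_t\subseteq\B_{C\eps}(x_t)$ and $V_t\subseteq\B_{C\eps}(u_t)\subseteq\U$. Thus $V_t$ is an abstract input, and the dynamics on $S_t$ are given by $f_{i_t}$.

Let $y\in S_t$ and $v\in V_t$, and let $z'$ be any point within $\eps$ of $f_{i_t}(y,v)$. Then
\[
z'-x_{t+1}=A_{i_t}e_t+B_{i_t}k_t+d_t,\qquad\|d_t\|\le(\Lambda+1)\eps\le2\Lambda\eps .
\]
The earlier errors obey the same recursion. Unroll it back to the last multiple $t_0\le t$ of $N$. This expresses $z'-x_{t+1}$ as $\bar e_{t+1-t_0}$, computed from $e_{t_0}$, plus at most $N$ terms of norm at most $\Lambda^{N-1}\cdot2\Lambda\eps$ each. By \eqref{eq:deadbeat},
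\[
\|z'-x_{t+1}\|\le(\Gamma+1)C_0\eps,
\]
and the bound improves to $C_0\eps$ if $t+1=t_0+N$.

Taking $z'=f_{i_t}(y,v)$ shows that this point is in $\X$, so there is no transition to the sink. Taking $z'=z(S_{t+1})$, with $(y,v)$ witnessing the transition to $S_{t+1}$, gives \eqref{eq:induct} at time $t+1$. In particular $S_{t+1}\subseteq\B_{C\eps}(x_{t+1})$. This completes the induction.

For a run of length $T$ in an arbitrary system, use a single block with $N=T$, all corrections equal to zero, and $\Gamma=\Lambda^T$. The norm bounds in \eqref{eq:deadbeat} still hold. The identity $\bar e_N=0$ and the second bound in \eqref{eq:induct} at time $N$ serve only to start a further block, so they are not needed. \hfill$\blacksquare$

\section{Proof for Lemma \ref{lem:close}}\label{app:close}

Fix an accepting run $q_0q_1\ldots$ of a B\"uchi automaton for $\Pi$ on the trace of $\zeta$, where $q_t$ is the state before letter $t$ is read. Let $\rho$ be as in the definition of recurrent robustness. With $\Gamma$ from \eqref{eq:deadbeat}, choose $\eta>0$ such that $\Gamma\eta\le\rho/2$ and $\omega_g(\Gamma\eta)\le\delta/2$.

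The automaton is finite and $\X$ is bounded. So there is an infinite set of starting times of windows with clearance $\rho$ at which the automaton states agree and the states of $\zeta$ are pairwise within $\eta$. Fix one such time $t$. For a sufficiently large time $t'\ge t+N$ in the same set, the automaton visits an accepting state between $t$ and $t'$, and
\[
\frac1{t'-t}\sum_{\tau=t}^{t'-1}g_{i_\tau}(x_\tau,u_\tau)\le\W(\zeta)+\frac\delta2 .
\]
The last inequality holds because the costs are non-negative, $\W(\zeta)$ is the upper limit of their averages, and $t'/(t'-t)\to1$.

Take the correction for $e=x_{t'}-x_t$ and $w=i_t\ldots i_{t+N-1}$. Set $\bar e_j=0$ and $\bar k_j=0$ for $j\ge N$, and consider the steps
\[
(x_{t+j}+\bar e_j,\ u_{t+j}+\bar k_j),\qquad0\le j<t'-t .
\]
By \eqref{eq:deadbeat}, they obey the maps $f_{i_{t+j}}$ and lead from $x_{t'}$ back to $x_{t'}$. Only the first $N$ steps differ from those of $\zeta$, and they differ by at most $\Gamma\eta\le\rho/2$. Hence this loop has the itinerary $i_t\ldots i_{t'-1}$, and all its states and inputs are interior points.

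Follow $\zeta$ until time $t'$ and then repeat the loop forever. The resulting lasso has finitely many distinct steps, each with positive clearance, so it is robust. The automaton accepts its trace by repeating the segment from $q_t$ to $q_{t'}$. Its mean cost is at most $\W(\zeta)+\delta/2+\omega_g(\Gamma\eta)\le\W(\zeta)+\delta$. \hfill$\blacksquare$

\end{document}
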